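# Restricted Isometry for Matrix Completion up to $O(nr/p)$ Entries, and the Accuracy of $\epsilon$-close Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Entry sampling has no restricted isometry property (RIP). Ma (2026) restores one by giving the missing entries a small weight $\epsilon$. The resulting curvature is only $\epsilon^2$, and the surrogate is known to be accurate only under identifiability and regularity hypotheses. We ask on how many entries the perturbation is actually needed. If each entry of an $n\times n$ matrix is observed with probability $p$, the answer is $\Theta(nr/p)$: after this many largest entries are set aside, every rank-$r$ matrix keeps its expected share of energy. No incoherence is assumed and no logarithm is lost. Consequently, a rescaled surrogate estimates every rank-$r$ matrix up to the norm of its $nr/p$ largest entries and the classical noise rate. For positive semidefinite matrices, the number of entries that remain wrong as $\epsilon\to0$ drops to $(r/p)^2$ up to logarithms, and no estimator can do better. Finally, for $\epsilon^2$ of order $p$, we bound the error of every second-order point without tensor lifting.

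## 1 Introduction

Matrix completion asks us to recover a matrix $M^*\in\mathbb R^{n\times n}$ of rank at most $r$ from the entries in a set $\Omega$. Throughout, each of the $n^2$ entries belongs to $\Omega$ independently with probability $p$. We observe $Y_\Omega$, where $Y=M^*+\sigma G$ and $G$ has independent standard Gaussian entries, independent of $\Omega$. The noiseless case is $\sigma=0$.

A low-rank matrix can vanish on $\Omega$, so the tools of matrix sensing do not apply directly. Ma (2026) replaces the mask by $\mathcal A_{\Omega,\epsilon}(H)=H_\Omega+\epsilon H_{\Omega^c}$ and studies the surrogate

$$
\min_{N\in\mathcal C}\ \|(N-Y)_\Omega\|_F^2+\epsilon^2\|N_{\Omega^c}\|_F^2 . \tag{$\epsilon$-MC}
$$

There $\mathcal C=\{XX^\top:X\in\mathbb R^{n\times r}\}$, which we call the PSD case. We also allow $\mathcal C$ to be the set of all matrices of rank at most $r$. In both cases $M^*\in\mathcal C$.

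On a fixed matrix, the expected curvature of $\mathcal A_{\Omega,\epsilon}$ is $p+\epsilon^2(1-p)$. Its worst-case curvature is $\epsilon^2$. The following quantities let us describe the difference.

**Definition 1.1 (Head and tail).** Let $\|H\|_{(k)}$ be the Euclidean norm of the $k$ entries of $H$ of largest magnitude, and let $\operatorname{tail}_k(H)$ be the Euclidean norm of the remaining entries. Non-integer $k$ is rounded up, and the tail is zero if $k\ge n^2$.

We show that the worst case is confined to a head of $O(nr/p)$ entries, and we use this to analyze the surrogate for an arbitrary target.

### 1.1 Related Works

| Approach | Conditions | Guarantee, up to constants |
|---|---|---|
| Nuclear norm (Yan et al., 2026) | $\mu_0$-incoherence, $p\gtrsim\mu_0r\log n/n$ | exact |
| Thresholding (Klopp, 2015) | entries bounded by $a$ | squared error $(a^2+\sigma^2)k$ |
| Partial completion (Kelner et al., 2023) | $rn^{1+o(1)}$ samples | exact on 99% of rows and columns |
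| $\epsilon$-MC (Ma, 2026) | identifiability gap, shell regularity | error $\epsilon\lVert M^*\rVert_F/\sqrt p$ |
| Theorem 3.2, $\epsilon^2\asymp p$ | none | squared error $\lVert M^*\rVert_{(k)}^2+\sigma^2k$ |
| Theorem 3.2, $\epsilon=0$ | none | squared error $\sigma^2k$ off $O(k)$ entries |
| Theorem 3.3, $\epsilon\to0$ | PSD | exact off $(r/p)^2\log^2(e+np/r)$ entries |

*Table 1: Guarantees with $k=\lceil nr/p\rceil$. Rows without $\sigma$ are stated for noiseless data.*

#### Recovery Guarantees

For incoherent matrices, exact recovery is now known at the optimal sampling order (Yan et al., 2026; see also Hariri, 2026). Without incoherence, the standard bounds depend on the largest entry of $M^*$ (Keshavan et al., 2010; Negahban and Wainwright, 2012; Klopp, 2015). Since $\|M^*\|_{(k)}^2\le k\|M^*\|_\infty^2$, Theorem 3.2 implies their rate, and it can be much stronger for spiky matrices. Kelner et al. (2023) complete most of an arbitrary low-rank matrix efficiently, with an $n^{o(1)}$ overhead in samples. Our statistical results have no such overhead, but they concern global minimizers.

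The weighting in ($\epsilon$-MC) is also used for implicit feedback (Hu et al., 2008). Its analysis in Ma (2026, Theorem 3.3) needs every matrix in a shell around $M^*$ to be spread over at least order $nr/p$ entries. That shell always contains perturbations of a single row and column. We therefore discard the large entries of the error rather than assume that they are absent.

#### Why Counting Zero Patterns is Not Enough

Counting sign patterns, as in Srebro et al. (2004), bounds the number of wrong entries of a low-rank interpolant by $O(nr\log n/p)$. Our key lemma is an analytic form of the linear-algebra count of zero patterns by Rónyai et al. (2001). For exact zeros, a log-free bound can also be extracted from their argument by symmetrization. Our lemma handles entries that are small rather than zero, which is what $\epsilon>0$ and noise require.

Bounding a supremum through the dimension of a span of tensor powers appears in Barvinok (2002). The sparse bases in our PSD argument come from work on the minrank of random graphs (Golovnev et al., 2018; Alon et al., 2020).

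### 1.2 Notation

The matrix $H_S$ agrees with $H$ on $S$ and is zero elsewhere. For index sets $I,J$, the submatrix on $I\times J$ is $H_{IJ}$. We write $\omega_e=\mathbf 1_{e\in\Omega}$ and $k=\lceil nr/p\rceil$, and we assume $n\ge2$ and $r\le n$. The letter $C$ denotes universal constants that may change between occurrences. In proofs, $\|\cdot\|$ is the Euclidean or Frobenius norm.

## 2 Restricted Isometry of the Perturbed Formulation

We start with an obstruction. Fix a group of about $1/(2p)$ columns. On average, at least half of the rows have no observation in this group. The indicator of those rows and columns is a rank-one matrix that the mask does not see. With $r$ groups, we get an invisible rank-$r$ matrix with order $nr/p$ nonzero entries. We show that nothing worse occurs, in three steps:

1. **Saturation:** We prove an isometry for an energy in which each entry contributes at most one.
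2. **Trimming:** We tune the saturation level to each matrix and obtain an RIP for its tail.
3. **Transfer:** We show that the perturbation controls the head, which gives recovery bounds.

The first step uses only that the model is polynomial.

**Definition 2.1.** Let $E$ be a finite set. A *$(d,q)$-model* is a set $\mathcal V=F(\mathbb R^d)\subseteq\mathbb R^E$, where each coordinate of $F$ is a homogeneous polynomial of degree $q\ge1$, possibly zero.

Matrices of rank at most $2r$ form a $(4nr,2)$-model. Order-$q$ tensors of side $n$ and CP rank at most $r$ form a $(qnr,q)$-model. Models are closed under positive scaling. Deleting coordinates, or multiplying them by fixed numbers, preserves $(d,q)$.

**Theorem 2.2 (Saturated RIP).** *Let $\mathcal V$ be a $(d,q)$-model and let $\omega_e\sim\mathrm{Ber}(p_e)$ be independent. Put $\phi(x)=x^2/(1+x^2)$ and*

$$
\widehat\Phi(h)=\sum_e\omega_e\phi(h_e),\qquad \Phi(h)=\sum_ep_e\phi(h_e).
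$$

*For $\eta\in(0,1/2]$ and $u>0$, with probability at least $1-2e^{-u}$, every $h\in\mathcal V$ satisfies*

$$
|\widehat\Phi(h)-\Phi(h)|\le\eta\big(\widehat\Phi(h)+\Phi(h)\big)+\frac3\eta\Big(d\log\frac{9q}{\eta^2}+u\Big).
$$

The additive term depends on neither the ambient dimension nor the sampling probabilities. For matrices we obtain the following.

**Theorem 2.3 (Trimmed RIP).** *Let $\eta\in(0,1]$ and $K=\lceil C\eta^{-2}\log(2/\eta)\,nr\rceil$. With probability at least $1-2e^{-nr}$, every $H$ of rank at most $2r$ satisfies*

$$
p\operatorname{tail}_{K/p}(H)^2\le(1+\eta)\|H_\Omega\|_F^2,\qquad
\operatorname{tail}_K(H_\Omega)^2\le(1+\eta)\,p\|H\|_F^2 .
$$

*In particular, for all $\epsilon\in[0,1]$,*

$$
\|\mathcal A_{\Omega,\epsilon}(H)\|_F^2\ \ge\ \epsilon^2\|H\|_{(K/p)}^2+\frac{p+\epsilon^2(1-p)}{1+\eta}\operatorname{tail}_{K/p}(H)^2 .
$$

Thus the fixed-matrix curvature in Ma (2026, Lemma 2.1) holds uniformly, except on $O(nr/p)$ entries. Proposition 3.4 shows that this number is optimal. All proofs are in Appendix A.

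## 3 Quality of the Surrogate Without Identifiability

### 3.1 What the Surrogate Minimizes

Pulling the missing entries toward zero shrinks the solution. This shrinkage can be undone by a known scalar. For $\epsilon\in(0,1)$, set

$$
\lambda=\frac{\epsilon^2}{1-\epsilon^2},\qquad \gamma=\frac{p+\epsilon^2(1-p)}{p}.
$$

**Lemma 3.1 (Rescaling).** *Up to a positive factor and an additive constant, the objective of ($\epsilon$-MC) at $N$ equals $J(\gamma N)$, where*

$$
J(N)=\|(N-Y)_\Omega\|_F^2+\lambda\|N-p^{-1}Y_\Omega\|_F^2 .
$$

The rescaled surrogate is therefore ordinary completion plus $\lambda$ times the objective of the spectral estimator. We write $\widetilde M$ for a global minimizer of ($\epsilon$-MC) and put $\widehat M=\gamma\widetilde M$.

### 3.2 Accuracy Under Bernoulli Sampling

**Theorem 3.2 (Main result for the quality of $\widehat M$).** *Fix any $M^*\in\mathcal C$. Let $0<\lambda\le64p$ and $\delta\in(0,1)$, and put $b^2=\big(1+\frac{\lambda}{p\delta}\big)\|M^*\|_{(k)}^2$. With probability at least $1-\delta-4e^{-nr}$, every global minimizer satisfies*

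$$
\|\widehat M-M^*\|_F^2\le C\Big(b^2+\frac{\sigma^2nr}{\lambda}\Big),\qquad
\operatorname{tail}_{Ck}(\widehat M-M^*)^2\le C\Big(\frac\lambda p\,b^2+\sigma^2k\Big).
$$

*On the same event, every $N\in\mathcal C$ with $\|(N-Y)_\Omega\|_F\le\|(M^*-Y)_\Omega\|_F$ satisfies*

$$
\operatorname{tail}_{Ck}(N-M^*)^2\le C\sigma^2k .
$$

Without noise and for fixed $\delta$, the error is $O(\|M^*\|_{(k)})$ throughout this range of $\epsilon$. Off $Ck$ entries it is $O(\sqrt{\lambda/p}\,\|M^*\|_{(k)})$. For small $\epsilon$, this is the rate of Ma (2026) with $\|M^*\|_F$ replaced by the head norm, and with none of the additional hypotheses. If the rescaling is omitted, the error grows by at most $(\epsilon^2/p)\|M^*\|_F$.

The last statement concerns the unperturbed problem. Rank-constrained least squares attains the classical noise rate on all but $O(nr/p)$ entries, however large or spiky $M^*$ is. The perturbation is needed only to control those entries.

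### 3.3 How Positive Semidefiniteness Improves the Result

In the obstruction of Section 2, a few columns carry information that many rows fail to observe. For a PSD matrix, the rows reveal this information to one another. Far fewer entries then remain undetermined.

**Theorem 3.3 (PSD targets).** *Consider the PSD case with $\sigma=0$, fix any $M^*\in\mathcal C$, and put*

$$
m_0=4000\,\frac rp\log\Big(e+\frac{np}r\Big).
$$

*With probability at least $1-4e^{-rm_0}$, every $N\in\mathcal C$ with $N_\Omega=M^*_\Omega$ differs from $M^*$ in fewer than $m_0^2$ entries. Every accumulation point of $\widetilde M$ as $\epsilon\to0$ is such a matrix, and*

$$
\limsup_{\epsilon\to0}\|\widetilde M-M^*\|_F\le2\|M^*\|_{(m_0^2)} .
$$

The dimension enters only through a logarithm. For constant $p$, at most $O(r^2\log^2n)$ of the $n^2$ entries are wrong.

**Proposition 3.4 (Lower bounds).** *Let $r/n\le p\le1/16$ and $\sigma=0$.*

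- *(a) With probability at least $1-e^{-nr/8}$, some $0/1$ matrix of rank at most $r$ vanishes on $\Omega$ and has at least $nr/(16p)$ ones.*
- *(b) Over targets of rank at most $r$ with entries in $\{0,\pm1\}$, every estimator has worst-case expected squared error at least $nr/(8p)$. Its worst-case expected number of wrong entries is at least $nr/(16p)$.*
- *(c) Over PSD targets of rank at most $r$, the worst-case expected number of wrong entries is at least $r^2/(1024p^2)$.*

So in this range the optimal fraction of wrong entries is of order $r/(np)$ for general matrices. For PSD matrices it is the square of this quantity, up to a squared logarithm.

## 4 The Computational Solution via a Larger Perturbation

Ma (2026) keeps $\epsilon$ small and lifts the problem to tensors, obtaining bounds for rank-one and nearly rank-one tensor minima. Once the shrinkage is removed, $\epsilon^2$ can be taken of order $p$. At that size we can control all second-order points in the original space. A *second-order point* is one with zero gradient and positive semidefinite Hessian.

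**Theorem 4.1 (Second-order points).** *Consider the PSD case and fix any $M^*\in\mathcal C$. Choose $\epsilon$ so that $\lambda=64p$, and put $k'=26k\log n$. With probability at least $1-2\delta-2e^{-nr}-2n^{-3}$, every second-order point $X\in\mathbb R^{n\times r}$ of ($\epsilon$-MC) satisfies*

$$
\|\gamma XX^\top-M^*\|_F^2\le C\big(\delta^{-1}\|M^*\|_{(k')}^2+\sigma^2k\big).
$$

The closest earlier result is that of Chen and Li (2019). It also needs no incoherence, but its bound and its row penalty depend on $\|M^*\|_\infty$. Unlike ours, it gives exact recovery for well-conditioned incoherent targets. Our proof uses the test direction of Ge et al. (2017). As in McRae (2026), an upper isometry is needed only on a tangent space. We obtain it from the reweighting lemma of Cohen et al. (2015).

**Limitations.** Theorems 3.2 and 3.3 do not supply efficient algorithms. Theorem 3.3 gives no rate in $\epsilon$ and leaves a logarithmic gap to the lower bound. Theorem 4.1 gives approximate recovery, loses a logarithm, and treats exact second-order points only.

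## 5 Conclusion

The failure of restricted isometry in matrix completion is confined to $\Theta(nr/p)$ entries of each low-rank matrix. The perturbation controls those entries and sampling controls the rest. This gives guarantees for the surrogate whether or not the completion is unique, and it reveals a quadratic gap between general and positive semidefinite targets.

## A Proof Details

### A.1 Auxiliary Results

Let $\mathcal V=F(\mathbb R^d)$ be a $(d,q)$-model, and let $\psi$ be a vector of homogeneous polynomials of degree $s$ on $\mathbb R^E$. Expanding $\psi\circ F$ in monomials shows that $\psi(\mathcal V)$ spans a space of dimension at most $D_s=\binom{qs+d-1}{d-1}$. For $\theta\in(0,1)$,

$$
\sum_{s\ge0}D_s\theta^s\le(1-\theta^{1/q})^{-d}\le\Big(\frac q{1-\theta}\Big)^d. \tag{1}
$$

**Lemma A.1 (Key lemma).** *If $\xi_e\ge0$ are independent and $\mathbb E\xi_e\le\theta<1$, then*

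$$
\mathbb E\sup_{h\in\mathcal V}\prod_e\frac{1+\xi_eh_e^2}{1+h_e^2}\le\Big(\frac q{1-\theta}\Big)^d .
$$

*Proof.* Write $h^S=\prod_{e\in S}h_e$ and $\psi_s(h)=(h^S)_{|S|=s}$. Let $\Pi_s$ be the orthogonal projection onto the span of $\psi_s(\mathcal V)$, and let $\tau_S$ be its diagonal entry indexed by $S$. Then $\sum_{|S|=s}\tau_S=\operatorname{tr}\Pi_s\le D_s$. Since $\Pi_s$ fixes $\psi_s(h)$, Cauchy–Schwarz gives

$$
(h^S)^2\le\tau_S\|\psi_s(h)\|^2\le\tau_S\prod_e(1+h_e^2).
$$

Now $\prod_e(1+\xi_eh_e^2)=\sum_S\xi^S(h^S)^2$, so the supremum is at most $\sum_S\xi^S\tau_S$. Take expectations and use (1). ∎

**Lemma A.2 (Linear processes).** *Put $D=d\log(2q)+u$. Let $g$ be a standard Gaussian vector and let $\omega_e\sim\mathrm{Ber}(p)$ be independent. Each of the following holds for all $h\in\mathcal V$ with probability at least $1-e^{-u}$:*

$$
\langle g,h\rangle\le2\sqrt D\,\|h\|,\qquad
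\sum_e(\omega_e-p)h_e\le\Big(8D\sum_e(\omega_e+p)h_e^2\Big)^{1/2}.
$$

*Proof.* Let $z=(g+ig')/\sqrt2$, where $g'$ is an independent copy of $g$. Let $\Pi_s$ project onto the span of $\{h^{\otimes s}:h\in\mathcal V\}$. Wick's formula gives $\mathbb E|\langle z^{\otimes s},T\rangle|^2=s!\|T\|^2$ for every real symmetric tensor $T$. Hence $\mathbb E\|\Pi_sz^{\otimes s}\|^2\le s!D_s$. By Cauchy–Schwarz,

$$
e^{\sqrt2\langle g,h\rangle}=\Big|\sum_s\frac{\langle\Pi_sz^{\otimes s},h^{\otimes s}\rangle}{s!}\Big|^2
\le e^{2\|h\|^2}\sum_s\frac{\|\Pi_sz^{\otimes s}\|^2}{2^ss!}.
$$

Rescaling $h$ and using (1), we get

$$
\mathbb E\sup_h e^{\langle g,h\rangle-\|h\|^2}\le(2q)^d. \tag{2}
$$

Apply Markov's inequality and optimize over the positive multiples of $h$. This proves the first claim.

Let $\zeta=\operatorname{sign}g$, so that $\mathbb E[g\mid\zeta]=\sqrt{2/\pi}\,\zeta$. Jensen's inequality in (2), followed by rescaling, gives

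$$
\mathbb E\sup_he^{\langle\zeta,h\rangle-2\|h\|^2}\le(2q)^d .
$$

Take an independent copy $\omega'$ of $\omega$ and condition on $I=\{e:\omega_e\ne\omega'_e\}$. On $I$, the differences $\omega_e-\omega'_e$ are independent uniform signs. Also $\mathbf 1_I\le\omega+\omega'$. Apply the last bound to the restriction of $\mathcal V$ to $I$, and then apply Jensen's inequality over $\omega'$. This gives

$$
\mathbb E\sup_h\exp\Big(\sum_e(\omega_e-p)h_e-2\sum_e(\omega_e+p)h_e^2\Big)\le(2q)^d .
$$

The second claim follows in the same way as the first. ∎

Define $\langle A,B\rangle_\lambda=\langle A_\Omega,B_\Omega\rangle+\lambda\langle A,B\rangle$, with norm $\|\cdot\|_\lambda$. Expanding the squares in $J$ gives

$$
J(M^*+A)-J(M^*)=\|A\|_\lambda^2-2\ell(A), \tag{3}
$$

where

$$
\ell(A)=\lambda\langle p^{-1}M^*_\Omega-M^*,A\rangle+(1+\lambda/p)\,\sigma\langle G_\Omega,A\rangle .
$$

**Lemma A.3 (The linear term).** *Let $0<\lambda\le64p$, and let $b$ be as in Theorem 3.2. With probability at least $1-\delta-2e^{-nr}$, all $A$ of rank at most $2r$ satisfy*

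$$
|\langle G_\Omega,A\rangle|\le C\sqrt{nr}\,\|A_\Omega\|,\qquad |\ell(A)|\le\beta\|A\|_\lambda,\qquad\text{where }\beta^2=C(\lambda b^2+\sigma^2nr).
$$

*Proof.* Condition on $\Omega$ and apply Lemma A.2, with $u=nr$, to the model $\{A_\Omega\}$. This model is closed under negation, so the first bound follows. It also controls the noise part of $\ell$, since $1+\lambda/p\le65$.

Write $M^*=M_1+M_2$, where $M_1$ contains the $k$ largest entries. By Markov's inequality, $\|(M_1)_\Omega\|^2\le(p/\delta)\|M_1\|^2$ with probability at least $1-\delta$. The contribution of $M_1$ to $|\ell(A)|$ is then at most

$$
\frac\lambda p\|(M_1)_\Omega\|\|A_\Omega\|+\lambda\|M_1\|\|A\|\le\sqrt\lambda\,b\,\|A\|_\lambda .
$$

Next, $\|M_2\|_\infty\le\|M^*\|_{(k)}/\sqrt k$. Apply the second part of Lemma A.2, with $u=nr$, to the entrywise products $\{M_2\odot A\}$. The contribution of $M_2$ is at most

$$
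C\frac\lambda p\sqrt{\frac{nr}k}\,\|M^*\|_{(k)}\big(\|A_\Omega\|^2+p\|A\|^2\big)^{1/2}\le C\sqrt\lambda\,\|M^*\|_{(k)}\|A\|_\lambda .
$$

Here we used $nr/k\le p$ and $\|A_\Omega\|^2+p\|A\|^2\le(64p/\lambda)\|A\|_\lambda^2$. ∎

**Lemma A.4 (Cohen et al., 2015, Lemma 1).** *Let $Z\in\mathbb R^{n\times r}$ and $\alpha>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $r/\alpha$ of whose diagonal entries differ from $1$, such that every row $v_j$ of $V=WZ$ satisfies $v_j^\top(V^\top V)^+v_j\le\alpha$.*

The next lemma is standard; compare Ge et al. (2017).

**Lemma A.5.** *Suppose $X^\top V$ is symmetric and positive semidefinite. Put $\Delta=X-V$ and $H=XX^\top-VV^\top$. Then $\|\Delta\Delta^\top\|^2\le2\|H\|^2$ and $\|\Delta V^\top\|^2\le2\|H\|^2$.*

*Proof.* Let $P=X+V$. Then $2H=P\Delta^\top+\Delta P^\top$, and $\Delta^\top P$ is symmetric. Hence

$$
2\|H\|^2=\langle P^\top P,\Delta^\top\Delta\rangle+\|\Delta^\top P\|^2 .
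$$

The claims follow because $P^\top P\succeq\Delta^\top\Delta$ and $P^\top P\succeq V^\top V$. ∎

### A.2 Missing Proofs

**Proof of Theorem 2.2.** Put $a=\eta/3$. Take an independent copy $\omega'$ of $\omega$, with energy $\widehat\Phi'$, and condition on $I=\{e:\omega_e\ne\omega_e'\}$. On $I$, the variables $\zeta_e=\omega_e-\omega'_e$ are independent uniform signs. Apply Lemma A.1 to the restriction of $\mathcal V$ to $I$, with $\xi_e=1+a\zeta_e-a^2$ and $\theta=1-a^2$.

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$
\log\frac{1+\xi_eh_e^2}{1+h_e^2}=\log\big(1+(a\zeta_e-a^2)\phi(h_e)\big)\ge(a\zeta_e-3a^2)\phi(h_e).
$$

Using $\mathbf 1_I\le\omega+\omega'$, we obtain

$$
\mathbb E\sup_h\exp\big[a(\widehat\Phi-\widehat\Phi')-3a^2(\widehat\Phi+\widehat\Phi')\big]\le(q/a^2)^d .
$$

Jensen's inequality over $\omega'$ replaces $\widehat\Phi'$ by $\Phi$. Markov's inequality then shows that, with probability at least $1-e^{-u}$,

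$$
\widehat\Phi-\Phi\le3a(\widehat\Phi+\Phi)+\frac{d\log(q/a^2)+u}{a}\qquad\text{on }\mathcal V .
$$

Applying Jensen's inequality over $\omega$ instead gives the opposite deviation. ∎

**Proof of Theorem 2.3.** Put $\nu=\eta/5$. Apply Theorem 2.2 with parameter $\nu$, $(d,q)=(4nr,2)$ and $u=nr$. Call its additive term $B$. The constant in $K$ can be chosen so that $K\ge\frac{1+\nu}{(1-\nu)\nu}B$.

Let $x$ be a vector whose $j$-th largest magnitude $x_{(j)}$ is nonzero, and set $t^2=x_{(j)}^2/\nu$. Each of the $j$ largest entries has $t^2\phi(x_e/t)\ge\nu t^2/(1+\nu)$. Every other entry has $t^2\phi(x_e/t)\ge x_e^2/(1+\nu)$. Therefore

$$
t^2\sum_e\phi(x_e/t)\ge\frac{\operatorname{tail}_j(x)^2+j\nu t^2}{1+\nu}. \tag{4}
$$

Also, $t^2\phi(y/t)\le y^2$ for all $y$.

Take $x=H$ and $j=\lceil K/p\rceil$. We may assume that $\operatorname{tail}_j(H)>0$. Evaluating $(1-\nu)\Phi\le(1+\nu)\widehat\Phi+B$ at $H/t$ and using (4) gives

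$$
\frac{1-\nu}{1+\nu}\big(p\operatorname{tail}_j(H)^2+pj\nu t^2\big)\le(1+\nu)\|H_\Omega\|^2+Bt^2 .
$$

Since $pj\ge K$, the terms in $t^2$ can be dropped. Since $(1+\nu)^2/(1-\nu)\le1+\eta$, the first inequality follows.

For the second, take $x=H_\Omega$ and $j=K$, and use $(1-\nu)\widehat\Phi\le(1+\nu)\Phi+B$ in the same way. The last assertion follows from $\|\mathcal A_{\Omega,\epsilon}(H)\|^2=\epsilon^2\|H\|^2+(1-\epsilon^2)\|H_\Omega\|^2$. ∎

**Proof of Lemma 3.1.** Up to additive constants, the objective is $(1-\epsilon^2)\|N\|_\lambda^2-2\langle Y_\Omega,N\rangle$, and

$$
J(N)=\|N\|_\lambda^2-2(1+\lambda/p)\langle Y_\Omega,N\rangle .
$$

Since $\gamma=(1-\epsilon^2)(1+\lambda/p)$, the objective equals $(1-\epsilon^2)\gamma^{-2}J(\gamma N)$ plus a constant. ∎

**Proof of Theorem 3.2.** Work on the events of Lemma A.3 and of Theorem 2.3 with $\eta=1$. The set $\mathcal C$ is a cone, so $\widehat M$ minimizes $J$ over $\mathcal C$. For $H=\widehat M-M^*$, equation (3) gives $\|H\|_\lambda^2\le2\ell(H)\le2\beta\|H\|_\lambda$. Thus

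$$
\|H_\Omega\|^2+\lambda\|H\|^2\le4\beta^2 .
$$

This proves the Frobenius bound. The tail bound follows from $p\operatorname{tail}_{Ck}(H)^2\le2\|H_\Omega\|^2$.

For the last statement, $H=N-M^*$ satisfies $\|H_\Omega\|^2\le2\sigma\langle G_\Omega,H\rangle$. Hence $\|H_\Omega\|\le C\sigma\sqrt{nr}$, and Theorem 2.3 applies again. ∎

**Proof of Theorem 3.3.** The idea is that an error with about $m^2$ nonzero entries can be described by $O(rm)$ parameters.

*Step 1: a family of small models.* Fix an integer $m$ with $m_0\le m\le n$; in particular $m\ge r$. A *template* consists of

- a set $T\subseteq[n]$ with $|T|\le m/2$, whose complement we call $L$;
- a set $B\subseteq L$ with $|B|\le r$;
- for each of $2r$ columns, a support in $L$ of size at most $2m$.

There are at most $(en/m)^m$ subsets of $[n]$ of size at most $m$. A set of size at most $2m$ is a union of two such subsets. So there are at most $(en/m)^{6rm}$ templates.

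Given a template, let $R\in\mathbb R^{L\times2r}$ have the prescribed column supports. Let $\Theta\in\mathbb R^{2r\times2r}$ and $A\in\mathbb R^{B\times T}$. Define an $n\times n$ matrix $h$ by

$$
h_{LL}=R\Theta R^\top,\qquad h_{LT}=h_{TL}^\top=(M^*_{LB}+h_{LB})A-M^*_{LT},\qquad h_{TT}=0. \tag{5}
$$

Its entries are polynomials of degree at most $4$ in at most $4rm+4r^2+rm/2$ parameters. After homogenizing with one more variable, all these matrices lie in a $(10rm,4)$-model. This model depends on $M^*$ and the template, but not on $\Omega$.

*Step 2: a union bound.* Put $\Lambda=\log(en/m)\ge1$. Apply Theorem 2.2 to each model with $\eta=1/2$ and $u=7rm\Lambda$. Summed over all templates and all $m\ge m_0$, the failure probability is at most $\sum_{m\ge m_0}2e^{-rm}\le4e^{-rm_0}$.

On the good event, suppose that a matrix $h$ of the form (5) vanishes on $\Omega$. Evaluate Theorem 2.2 at $th$ and let $t\to\infty$. This gives

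$$
p\,|\operatorname{supp}h|\le12\,(10rm\log144+7rm\Lambda)\le684\,rm\Lambda. \tag{6}
$$

*Step 3: every error fits a template.* Let $N=XX^\top$ agree with $M^*$ on $\Omega$. Suppose that $H=N-M^*$ has $\kappa\ge m_0^2$ nonzero entries, and put $m=\lceil\sqrt\kappa\rceil\in[m_0,n]$. Let $T$ be the set of rows of $H$ with more than $2m$ nonzero entries. Then $|T|\le\sqrt\kappa/2$, so at least $3\kappa/4$ nonzero entries lie outside $T\times T$.

The block $H_{LL}$ is symmetric and has rank at most $2r$. Let $R$ consist of a basis chosen among its columns, padded with zero columns. Each column of $R$ has at most $2m$ nonzero entries. Both the row space and the column space of $H_{LL}$ equal the range of $R$, so $H_{LL}=R\Theta R^\top$ for some $\Theta$.

We now use positive semidefiniteness. The columns of $N_{LT}=X_LX_T^\top$ lie in the range of $X_L$, which is the range of $N_{LL}=X_LX_L^\top$. Choose a set $B$ of at most $r$ columns of $N_{LL}$ that span this range. Then $N_{LT}=N_{LB}A$ for some $A$.

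Hence $H$, with its $T\times T$ block set to zero, has the form (5) and vanishes on $\Omega$. Since $\kappa\ge m^2/4$, inequality (6) gives $m\le3648(r/p)\Lambda$. Since $m\ge er/p$, we have $\Lambda\le\log(e+np/r)$. This contradicts $m\ge m_0$.

*Step 4: the limit.* Comparing $\widetilde M$ with $M^*$ gives

$$
\|(\widetilde M-M^*)_\Omega\|^2+\epsilon^2\|\widetilde M_{\Omega^c}\|^2\le\epsilon^2\|M^*_{\Omega^c}\|^2 .
$$

So $\widetilde M$ stays bounded as $\epsilon\to0$. Every accumulation point $N$ lies in the closed set $\mathcal C$, agrees with $M^*$ on $\Omega$, and satisfies $\|N\|\le\|M^*\|$. Let $S=\operatorname{supp}(N-M^*)$. The two matrices agree off $S$, so $\|N_S\|\le\|M^*_S\|$. Therefore $\|N-M^*\|\le2\|M^*_S\|\le2\|M^*\|_{(m_0^2)}$. ∎

**Proof of Proposition 3.4.** Take $r$ disjoint groups of $g=\lfloor1/(2p)\rfloor\ge1/(4p)$ columns. Call a pair of a row and a group *hidden* if none of its $g$ entries is observed. The $nr$ pairs are hidden independently, each with probability at least $1-pg\ge1/2$.

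(a) By Hoeffding's inequality, at least $nr/4$ pairs are hidden with probability at least $1-e^{-nr/8}$. The indicator of their entries has rank at most $r$.

(b) Give each pair an independent uniform sign, shared by its $g$ entries, and set all other entries to zero. This matrix has rank at most $r$. On each entry of a hidden pair, any estimator has conditional mean squared error at least $1$. It is also wrong with conditional probability at least $1/2$. Summing over the pairs gives both bounds.

(c) Let $s=\lfloor r/(8p)\rfloor\ge2$. Put $M^*_{ij}=\langle z_i,z_j\rangle$, where $z_1,\dots,z_s$ are independent standard Gaussian vectors in $\mathbb R^r$ and the remaining $z_i$ are zero.

Fix distinct $i,j\le s$. Call $l\le s$, $l\neq i$, a neighbor of $i$ if $(i,l)$ or $(l,i)$ is observed. With probability at least $1-3p-2ps/r\ge1/2$, the entries $(i,i),(i,j),(j,i)$ are unobserved and $i$ has fewer than $r$ neighbors.

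On this event, condition on $\Omega$, the observations, and all $z_l$ with $l\ne i$. The component of $z_i$ orthogonal to the neighbors' vectors is still Gaussian. Almost surely, $z_j$ is not in the span of those vectors. So $M^*_{ij}$ has a continuous conditional law, and any estimate of it is wrong almost surely. The expected number of wrong entries is at least $s(s-1)/2\ge r^2/(1024p^2)$. ∎

**Proof of Theorem 4.1.** By Lemma 3.1, it suffices to bound $\|XX^\top-M^*\|$ for second-order points of $X\mapsto J(XX^\top)$.

*Step 1: an incoherent comparison point.* Write $M^*=ZZ^\top$ and apply Lemma A.4 with $\alpha=p/(13\log n)$. Put $M'=VV^\top=WM^*W$, which does not depend on $\Omega$. The matrix $M^*-M'$ has at most $2nr/\alpha\le k'$ nonzero entries. Each is at most the corresponding entry of $M^*$ in magnitude. Thus $\|M^*-M'\|\le\|M^*\|_{(k')}$. By Markov's inequality, with probability at least $1-\delta$,

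$$
\|M^*-M'\|_\lambda^2\le(\lambda+p/\delta)\|M^*\|_{(k')}^2 .
$$

Recentering (3) gives

$$
J(M'+A)-J(M')=\|A\|_\lambda^2-2\ell'(A),\qquad \ell'(A)=\ell(A)+\langle M^*-M',A\rangle_\lambda .
$$

On the event of Lemma A.3, every $A$ of rank at most $2r$ satisfies $|\ell'(A)|\le\beta'\|A\|_\lambda$, where

$$
\beta'^2=Cp\big(\delta^{-1}\|M^*\|_{(k')}^2+\sigma^2k\big).
$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider independent PSD matrices of dimension at most $r$ and operator norm at most $\alpha$, whose sum has mean $pI$. The bound says that the sum has norm above $2p$ with probability at most $r(e/4)^{p/\alpha}$, which here is at most $n^{-4}$. Apply it on the range of $V^\top V$, after whitening, to each row and column of the mask. With probability at least $1-2n^{-3}$, for every $i$,

$$
\sum_j\omega_{ij}v_jv_j^\top\preceq2pV^\top V,\qquad\sum_j\omega_{ji}v_jv_j^\top\preceq2pV^\top V. \tag{7}
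$$

*Step 2: the second-order test.* Let $X$ be a second-order point. Multiply $V$ on the right by an orthogonal matrix so that $X^\top V$ is symmetric and positive semidefinite. This preserves $M'$ and (7). Put $\Delta=X-V$, $H=XX^\top-M'$ and $Q=\Delta\Delta^\top$. Then

$$
(X+t\Delta)(X+t\Delta)^\top-M'=H+t(H+Q)+t^2Q .
$$

The first- and second-order conditions along this line read

$$
\langle H,H+Q\rangle_\lambda=\ell'(H+Q),\qquad\|H+Q\|_\lambda^2+2\langle H,Q\rangle_\lambda-2\ell'(Q)\ge0 .
$$

Eliminating $\langle H,Q\rangle_\lambda$ gives

$$
3\|H\|_\lambda^2-\|Q\|_\lambda^2\le4\ell'(H)+2\ell'(Q). \tag{8}
$$

Now $H-Q=\Delta V^\top+V\Delta^\top$. By (7) and Lemma A.5,

$$
\|(H-Q)_\Omega\|\le2\sqrt{2p}\,\|\Delta V^\top\|\le4\sqrt p\,\|H\| .
$$

Using Lemma A.5 again, together with $\lambda=64p$,

$$
\|Q\|_\lambda^2\le2\|H_\Omega\|^2+32p\|H\|^2+2\lambda\|H\|^2\le\tfrac52\|H\|_\lambda^2 .
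$$

So (8) yields $\frac12\|H\|_\lambda^2\le(4+\sqrt{10})\beta'\|H\|_\lambda$, and hence $\|H\|_\lambda\le15\beta'$. Finally,

$$
\|XX^\top-M^*\|\le\frac{15\beta'}{\sqrt\lambda}+\|M^*\|_{(k')},
$$

which is the claimed bound. ∎
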